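# The Price of Truthfulness with High Probability in Multi-Armed Bandit Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pay-per-click auction that learns click-through rates is *θ-truthful* if each advertiser, with probability at least $1-\theta$, could not have gained from any false bid. This paper determines how much welfare such an auction must lose in $T$ rounds, for a fixed number of advertisers competing for slots of different quality.

The optimal regret is a power of $T$ whose exponent depends on $\theta$. The exponent is $1/2$ exactly when $\theta\ge 1/3$. As $\theta$ falls to zero it rises to $2/3$, through smooth arcs, flat steps and infinitely many jumps. We give it in closed form at every $\theta$ other than the jump points. In particular, up to logarithmic factors, an auction that is truthful with high probability needs the same $T^{2/3}$ regret as one that is always truthful.

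## 1. INTRODUCTION

A search engine that sells advertising slots has to learn click-through rates (CTRs) while it elicits values. The two tasks conflict. A good learning rule soon stops showing an inferior ad, but the CTR of that ad determines what the winners should pay.

Gonen and Pavlov [9] proposed to combine successive elimination [7] with *truthfulness with high probability* [1], a notion that allows a lie to be profitable with some probability $\theta$. They treat $\theta$ as a confidence parameter, to be made small by adjusting a constant in the sampling rule. We ask what $\theta$ actually costs. What is the least worst-case welfare regret $\mathrm{Reg}^*(\theta,T)$ of a θ-truthful mechanism?

For $\lambda\ge2$ put
$$\rho(\lambda)=\frac{2\lambda-2}{3\lambda-2},\qquad\text{and let}\qquad \mathcal F=\Big[0,\frac12\Big]\cup\Big\{\frac{k}{2k-1}:k=1,2,\dots\Big\}.$$

**Theorem 1.** *Let $0<\theta\le1/3$, and write $1/\theta=2m-1+g$ with an integer $m\ge2$ and $0\le g<2$. Suppose $g$ is not of the form $k/(2k-1)$, and let $f$ be the largest element of $\mathcal F$ that is at most $g$. Then*
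$$\mathrm{Reg}^*(\theta,T)=T^{\rho(m+f)+o(1)}.$$
*For $\theta>1/3$ the optimal regret is $\Omega(\sqrt T)$ and $O(\sqrt T\log^8T)$.*

The excluded values of $\theta$ are exactly those where the exponent jumps.

| $\theta$ | Exponent |
|---|---|
| $[1/3,1]$ | $1/2$ |
| $[2/7,1/3]$ | $(2-4\theta)/(3-5\theta)$ |
| $(3/11,2/7)$ | infinitely many steps between $6/11$ and $16/29$ |
| $(1/4,3/11)$ | $5/9$ |
| $[1/5,1/4)$ | $4/7$ |
| $\theta\to0$ | $2/3-4\theta/9+O(\theta^2)$ |

**Table 1: Some values of the optimal exponent**

Thus no prices between zero and the bid can make a rule with $\tilde O(\sqrt T)$ regret θ-truthful for a fixed $\theta<1/3$. Standard successive elimination is such a rule, so the combination sought in [9] is impossible under our formalization. For $\theta\le1/(8\ln T)$ we prove a lower bound of $\Omega(T^{2/3}/\log^4T)$.

Two earlier papers are closest to ours. Babaioff, Sharma and Slivkins [3] prove $\Omega(T^{2/3})$ welfare regret for deterministic two-advertiser mechanisms that are truthful for *every* click realization, and extend this under structural assumptions. Devanur and Kakade [5] prove $\Omega(T^{2/3})$ regret in *revenue* relative to VCG, and extend this to deterministic mechanisms that are truthful with high probability. Both papers give always-truthful mechanisms with $\tilde O(T^{2/3})$ regret. A revenue bound does not settle our question, since a mechanism may protect welfare by undercharging, as ours does. Our lower bound applies to randomized mechanisms and assumes nothing about the structure of the allocation rule.

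Other relaxations of truthfulness behave differently. Truthfulness in expectation, with rebates, allows $\tilde O(\sqrt T)$ regret [2], even for adversarial clicks [11]. Kandasamy et al. [12] derive a $T^{2/3}$ barrier for approximating VCG outcomes and payments from the difficulty of estimating the VCG pivot. The same difficulty drives our lower bound. Chen, Feng and Zhao [4] trade regret against the *size* of the gain from lying, for mechanisms whose prices use only bid-independent samples. We know of no earlier trade-off between the welfare exponent and the *probability* of a gain.

Our mechanism uses several known tools. These are Groves payments [10], random perturbations that isolate an optimum [13], randomized elimination as in replicable bandits [6], and the consensus rounding of Goldberg and Hartline [8]. The new ingredient is to give up truthfulness on randomly placed *windows* on the logarithmic scale of an advertiser's lead or deficit. The lower bound shows that our placement of the windows is optimal.

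**Organization:** Section 2 gives the model, and Section 3 explains the constant $1/3$ for a single slot. Section 4 defines the mechanism. Section 5 analyzes it and proves the lower bound. Section 6 concludes.

## 2. THE MODEL

There are $n$ advertisers and $K<n$ slots of known qualities $1=\beta_1>\dots>\beta_K>0$. Advertiser $i$ has a private value $v_i$ per click and an unknown CTR $\alpha_i$. She submits one bid $b_i$ at the start. Values, bids and CTRs lie in $[\mu,1]$ for some $0<\mu\le1/8$. We treat $n$, $K$, $\beta$ and $\mu$ as constants.

In each of $T$ rounds the mechanism assigns distinct ads to slots, using the bids, its own coins and the clicks seen so far. It may leave slots blank. Ad $i$, shown in slot $j$ at time $t$, is clicked if $Z_{it}\le\beta_j\alpha_i$. The $Z_{it}$ are independent and uniform on $[0,1]$.

At the end, an advertiser with $X_i$ clicks pays an amount $P_i$ computed from what the mechanism has observed. We always require
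$$0\le P_i\le b_iX_i .$$
Her utility is $v_iX_i-P_i$.

**Definition.** A mechanism is *θ-truthful* if the following holds for all $\alpha$, $i$, $v_i$ and $b_{-i}$. With probability at least $1-\theta$ over the coins and $Z$, the bid $v_i$ maximizes $i$'s utility among all bids.

### 2.1 The Bandit Problem

An *arm* $\sigma$ assigns $K$ distinct ads to the slots. Let $A$ be the number of arms. At bids $b$, define
$$W_b(\sigma)=\sum_j\beta_j\,b_{\sigma(j)}\alpha_{\sigma(j)},\qquad \mathrm{gap}_b(\sigma)=\max_{\sigma'}W_b(\sigma')-W_b(\sigma).$$
For a set $S$ of arms, $W_b(S)$ and $\mathrm{gap}_b(S)$ denote averages over $S$.

The *regret* of a mechanism is $T\max_\sigma W_v(\sigma)-\mathbb E\sum_iv_iX_i$ under truthful bids, in the worst case over $v$ and $\alpha$. We write $\mathrm{Reg}^*(\theta,T)$ for its infimum over θ-truthful mechanisms. We also write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

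## 3. ILLUSTRATION FOR THE SINGLE SLOT CASE

This section is informal, and no proof relies on it.

Take two advertisers and aim for regret about $\sqrt T$. If their scores $v_i\alpha_i$ differ by $\Delta$, the loser can be shown about $\sqrt T/\Delta$ times. A clear winner's price is therefore estimated from $\sqrt T$ samples, and her total bill has an error of about $T^{3/4}$. A narrow winner's bill can be much more accurate. Wherever the mechanism switches from an accurate price to a rough one, the advertisers on one side of the switch would like to cross it.

There are three natural ways to handle the switch.

1. Give a rough, discounted price to everyone whose deficit is below $T^{-1/4}$. Only losers with a larger deficit want to lie.
2. Give that price to everyone whose deficit is below $T^{-1/2}$. A loser with deficit $\Delta$ must waste $T\Delta$ to qualify. Only losers with deficit below $T^{-1/4}$ want to lie.
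3. Charge winners their bids and price losers accurately. Only winners want to lie.

The three groups are disjoint. If the mechanism chooses one option at random, each advertiser wants to lie with probability at most $1/3$. With more regret the groups become narrower on a logarithmic scale, and more of them fit side by side. The formula in Theorem 1 solves this packing problem.

## 4. SUCCESSIVE ELIMINATION AUCTION WITH WINDOWS (SAW)

Fix $\lambda\ge2$ and let $T$ be large. Put
$$\rho=\rho(\lambda),\qquad \ell=\ln T,\qquad R=T^\rho\ell^6,\qquad w(y)=\frac{y-\lambda+2}{2}.$$

**Stages.** Divide time into stages $0,\dots,M$ of lengths $N_k=(2A^2)^kN_0$ that sum to $T$. Take $M$ as large as possible subject to $N_0\ge R\ell^2$. Then $N_0=\Theta(R\ell^2)$, $N_M=\Theta(T)$ and $M=\Theta(\ell)$. Rounding stages and blocks to whole rounds moves $O(\ell)$ rounds, which our error terms absorb.

Let $T'=T-N_0$, $Q=(N_M/N_0)^{1/\lambda}$ and $y_k=\lambda(1-k/M)$, so that $N_k=N_MQ^{-y_k}$. Since $Q\le T^{1/(3\lambda-2)}$, we have $\sqrt T\,Q^{(\lambda-2)/2}\le T^\rho$. Hence
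$$T/\sqrt{N_k}=O\big(T^\rho Q^{w(y_k)}\big).\tag{1}$$

> 1. For each $k\ge1$ and each nonempty set $S$ of arms, draw $\xi_{k,S}$ independently and uniformly from $[0,1]$. Define the bonus $B_k(S)=R(|S|+\xi_{k,S}/2)$.
> 2. Let $S_0$ be the set of all arms.
> 3. In stage $k$, play the arms of $S_k$ in a fixed order, in consecutive blocks of equal length. Let $\hat W_k(\sigma)$ be the bid-weighted number of clicks per round in the block of $\sigma$.
> 4. Before stage $k\ge1$, choose a nonempty $S_k\subseteq S_{k-1}$ that maximizes $N_k\hat W_{k-1}(S_k)+B_k(S_k)$.

**Table 2: The allocation rule**

We call $o=(S_1,\dots,S_M)$ the *schedule*. From now on fix an advertiser $i$.

**Positions.** Let $\kappa$ be the last stage that has both an arm showing $i$ and an arm omitting her. Her *position* is $\pi=y_\kappa$ if $\kappa<M$ and all arms of $S_{\kappa+1}$ show her. Otherwise it is $\pi=-y_\kappa$. Thus $\pi\in[-\lambda,\lambda]$.

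**The pivot.** Let $H$ be the largest $W_b(\sigma)$ among arms omitting $i$. It does not depend on $b_i$. To estimate it, let $k'$ be the last stage that has an arm omitting $i$, and let $k''=(k'-1)^+$. Let $\hat H$ be the largest $\hat W_{k''}(\sigma)$ among the arms of $S_{k''}$ that omit $i$.

**Windows.** A *window* is a nonempty open interval $(a,c)$ of one of two kinds.

- A *losing* window lies in $[-\lambda,0]$. Its *level* is $c-a$.
- A *winning* window has $a\ge0$ and may extend beyond $\lambda$. Its *level* is $\min(c-a,\,c/2)$.

A *plan* is a list of disjoint windows $(a_1,c_1),\dots,(a_s,c_s)$, ordered from left to right, of which only the first may be losing. With $a_{s+1}=\lambda$, their levels must satisfy
$$0=z_0\le z_1\le\dots\le z_s\qquad\text{and}\qquad w(a_{r+1})\le z_r\quad(0\le r\le s).\tag{2}$$

SAW draws a plan independently of everything else, from a distribution that does not depend on $T$ and has $s$ bounded. It also draws an independent uniform $\chi\in[0,1]$. Put $e_r=R\ell^{-4}Q^{z_r}$, and let $\mathrm{round}_r$ denote rounding to the nearest point of $e_r(\mathbb Z+\chi)$.

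Write $X_j^0$ for the clicks of $j$ in stage 0, and $X_j'$ for her later clicks.

> 1. If $\pi$ lies in a winning window, set $\Pi=\Pi^{\max}:=\sum_jb_jX_j'+\sum_{k\ge1}B_k(S_k)$.
> 2. Otherwise let the *segment* $r$ be the number of windows whose right endpoint is at most $\pi$. Set $\Pi=\mathrm{round}_r(T'\hat H)\pm3^re_r$. The sign is minus if $r=1$ and the first window is losing, and plus in all other cases.
> 3. Charge $\mu X_i^0+\Pi-\sum_{j\ne i}b_jX_j'-\sum_{k\ge1}B_k(S_k)$, truncated to $[0,b_iX_i]$.

**Table 3: The payment of advertiser $i$**

In a winning window, $i$ simply pays her bid for each click after stage 0.

## 5. THE SAW ANALYSIS

Put $\zeta=\sqrt{T\ell}$, and note that $\zeta=o(R\ell^{-4})$. Call $Z$ *clean* if, for every ad, slot and time interval $I$, the clicks that the ad would get in that slot during $I$ are within $\sqrt{2|I|\ell}$ of their mean. By Hoeffding's inequality, $Z$ is clean with probability $1-O(T^{-2})$.

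When $Z$ is clean, two estimates hold for all bids at once. Each $\hat W_k(\sigma)$ has error $O(\sqrt{\ell/N_k})$. Each $X_j^0$ and $X_j'$ is within $O(\zeta)$ of the sum of its click probabilities over the rounds played.

Define
$$F_{b,k}(S)=N_kW_b(S)+B_k(S),\qquad F_b(o)=\sum_{k\ge1}F_{b,k}(S_k),\qquad \mathrm{Loss}_b(o)=\sum_{k\ge1}N_k\,\mathrm{gap}_b(S_k).$$

**Lemma 1.** *If $Z$ is clean, the following hold for all bids $b$ and all $k\ge1$.*

*(a) Every arm with $N_k\,\mathrm{gap}_b(\sigma)\le R/2$ lies in $S_k$.*

*(b) $F_{b,k}(S_k)\ge F_{b,k}(S)-O(\zeta)$ for every nonempty set $S$ of arms.*

*(c) $N_k\,\mathrm{gap}_b(S_k)\le AR$. Moreover, an arm that is at least as good as some arm of $S_k$ lies in $S_{k-1}$.*

*Proof.* The objective in Table 2 is within $O(\zeta)$ of $F_{b,k}$.

For (a), the arm lies in $S_{k-1}$ by induction. If it were missing from $S_k$, adding it would raise the bonus by at least $R/2$ and lower $N_kW_b(S_k)$ by at most $R/4$. This contradicts the choice of $S_k$.

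Now let $\sigma^*$ be an optimal arm. Any set $S$ with $F_{b,k}(S)\ge F_{b,k}(\{\sigma^*\})-O(\zeta)$ satisfies
$$N_k\,\mathrm{gap}_b(S)\le(A-\tfrac12)R+O(\zeta)\le AR.$$
Each of its arms therefore has $N_{k-1}\mathrm{gap}_b(\sigma)\le A^2R/(2A^2)=R/2$. By (a), that arm and every better one lie in $S_{k-1}$. Applied to the unconstrained maximizer of $F_{b,k}$, this shows that the maximizer was available in step 4, which gives (b). Applied then to $S_k$, it gives (c). ∎

Let $G_b$ be the largest $W_b(\sigma)$ among arms showing $i$, minus $H$.

**Lemma 2.** *If $Z$ is clean, the following hold for all bids.*

*(a) If $\pi\ne0$, then $G_b$ has the sign of $\pi$, and $T|G_b|=\Omega(RQ^{|\pi|})$.*

*(b) After stage 0, advertiser $i$ is shown in $\Omega(TQ^{-\pi^-})$ rounds if $\pi>-\lambda$. She is omitted in $\Omega(TQ^{-\pi^+})$ rounds if $\pi<\lambda$.*

*(c) $T|\hat H-H|=O(T^\rho\sqrt\ell\,Q^{w(\pi^+)})$.*

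*Proof.* (a) The set $S_{\kappa+1}$ contains an optimal arm. It misses the best arm of the other kind, whose gap is $|G_b|$. Lemma 1(a) gives $|G_b|>R/(2N_{\kappa+1})$.

(b) Count one block of the last stage that has an arm of the required kind.

(c) By Lemma 1(c), the best arm omitting $i$ lies in $S_{k''}$. So the error is $O(\sqrt{\ell/N_{k'}})$. Since $y_{k'}=\pi^+$, the bound follows from (1). ∎

### 5.1 Truthfulness

**Lemma 3.** *Suppose each point of $[-\lambda,\lambda]$ lies in a window of the random plan with probability at most $1/\nu$. Then SAW is $(1/\nu+O(1/\ell))$-truthful.*

*Proof.* Fix $\alpha$, $v_i$ and $b_{-i}$, and write $v=(v_i,b_{-i})$. Let $o$ and $\pi$ be the schedule and position under the truthful bid. Consider four events.

- **Clean.** $Z$ is clean.
- **Isolated.** For every $k$ and all $S\ne S'$, we have $|F_{v,k}(S)-F_{v,k}(S')|>R/\ell^2$.
- **Consensus.** For every $r$, the number $T'H$ is farther than $e_r/\ell$ from every discontinuity of $\mathrm{round}_r$.
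- **Outside.** $\pi$ lies in no window.

Each difference in the second event has density at most $2/R$, and there are $O(\ell)$ such differences. So the first three events together fail with probability $O(1/\ell)$. The plan does not affect the allocation, so the fourth fails with probability at most $1/\nu$. We assume all four and show that no lie is profitable.

Call $E=\Pi-T'H$ the *surcharge*. In Claims 1 and 2, advertiser $i$ makes an arbitrary bid. The bid vector is $b$, and her position is $\pi'$.

**Claim 1.** *The quantity $E^{\max}=\Pi^{\max}-T'H$ is $\Omega(RQ^{\pi'^+})$. In segment $r$, the surcharge is a number $E_r$ that does not depend on $i$'s bid, and $|E_r|=O(e_r)$. The numbers $E_r$ are positive and increase with $r$, except that $E_1<0$ if the first window is losing.*

*Proof.* Apply Lemma 1(b) with $S=\{\sigma^*\}$ in each stage. This gives $E^{\max}\ge T'G_b^++R/2$, and Lemma 2(a) yields the first assertion.

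In segment $r$, either $\pi'\le0$ or $\pi'\le a_{r+1}$. In both cases $w(\pi'^+)\le z_r$, by (2) and $w(0)\le0$. Lemma 2(c) then gives $T'|\hat H-H|=O(e_r\ell^{-3/2})$. By Consensus, $\mathrm{round}_r(T'\hat H)=\mathrm{round}_r(T'H)$. So $E_r$ is independent of the bid and lies within $e_r/2$ of $\pm3^re_r$. The rest follows because $e_r$ is nondecreasing in $r$. ∎

**Claim 2.** *The truncation in Table 3 has no effect.*

*Proof.* This is clear in a winning window, so let $\pi'$ be in segment $r$.

For the upper limit it suffices to show $E_r\le E^{\max}$. If $E_r>0$, then either $r=0$, or window $r$ is winning and $\pi'\ge c_r\ge z_r$. In both cases $E_r=O(e_r)=o(RQ^{\pi'^+})$, and Claim 1 applies.

For the lower limit, consider an arm that shows $i$. Replacing her by an ad that is not shown gives an arm omitting her. So the other ads in the original arm have total welfare at most $H-\beta_K\mu^2$. If $i$ is shown in $Y$ rounds after stage 0, the charge is therefore at least
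$$\mu X_i^0+\beta_K\mu^2Y+E_r-O(R\ell).$$
Since $X_i^0=\Omega(R\ell^2)$, this is positive when $E_r>0$. If $E_r<0$, then $r=1$ and $\pi'\ge c_1\ge z_1-\lambda$. Lemma 2(b) gives $Y=\Omega(TQ^{z_1-\lambda})=\Omega(N_0Q^{z_1})$, which dominates $|E_1|$. ∎

By Claim 2, a bid that produces schedule $o'$ and surcharge $E'$ gives $i$ the utility
$$(v_i-\mu)X_i^0-T'H+F_v(o')-E'\pm O(\zeta).\tag{3}$$
The first two terms do not depend on her bid.

**Claim 3.** *Every schedule $o'\ne o$ satisfies $F_v(o)-F_v(o')=\Omega\big(\ell^{-3}(R+\mathrm{Loss}_v(o'))\big)$.*

*Proof.* By Lemma 1(b) and the event Isolated, each set in $o$ is the exact maximizer of $F_{v,k}$. So the difference is at least $R/\ell^2$. By Lemma 1(c) and the size of the bonuses, it is also at least $\mathrm{Loss}_v(o')-O(R\ell)$. The two bounds together give the claim. ∎

Now let $r$ be the segment of $\pi$, and consider a lie with schedule $o'$, position $\pi'$ and surcharge $E'$. If $o'=o$, the clicks and the payment are exactly the same as under the truthful bid.

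Suppose $o'\ne o$. If $E_r-E'\le O(e_0)$, the lie is unprofitable by (3) and Claim 3. By Claim 1, two cases remain.

*Case 1: $r=0$ and $E'<0$.* Here the first window is losing, $\pi\le a_1<0$ and $\pi'\ge c_1$. Every round that shows $i$ loses at least $|G_v|$. Apply Lemma 2(a) to the truthful run and Lemma 2(b) to the lie. This gives
$$\mathrm{Loss}_v(o')=\Omega(RQ^{c_1-a_1})=\Omega(RQ^{z_1}).$$
By Claim 3, the lie lowers $F_v$ by $\Omega(\ell e_1)$. It lowers the surcharge by only $O(e_1)$.

*Case 2: $r\ge1$, window $r$ is winning, and $E'<E_r$.* By the definition of level, $c_r-z_r\ge\max(a_r,z_r)$. Suppose $\pi'>c_r-z_r$. Then either $\pi'$ lies in a winning window and $E'=\Omega(RQ^{z_r})$, or its segment is at least $r$. Both contradict $E'<E_r$.

Hence $\pi'\le c_r-z_r<\lambda$, while $\pi\ge c_r$. Every round that omits $i$ loses at least $G_v$, so Lemma 2 gives $\mathrm{Loss}_v(o')=\Omega(RQ^{z_r})$. The lie lowers $F_v$ by $\Omega(\ell e_r)$ and the surcharge by only $O(e_r)$.

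In both cases (3) shows that the lie is unprofitable. This proves Lemma 3. ∎

### 5.2 Welfare Maximization

**Lemma 4.** *SAW has regret $O(T^\rho\ell^8)$.*

*Proof.* Stage 0 loses $O(R\ell^2)$. If $Z$ is clean, the other stages lose $O(R\ell)$ by Lemma 1(c). The remaining event contributes $O(1/T)$. ∎

### 5.3 Placing the Windows

**Theorem 2.** *Let $m\ge2$ be an integer, and let $(\lambda,\nu)$ be one of the following pairs.*

*(A) $\lambda=m+f$ and $\nu=2m-1+f$, where $0\le f<1$.*

*(B) $\lambda=m+\frac{k+1}{2k+1}$ and $\nu=2m-1+\frac{k}{2k-1}$, where $k\ge1$ is an integer.*

*Then $\mathrm{Reg}^*(\theta,T)=O(T^{\rho(\lambda)}\log^8T)$ for every fixed $\theta>1/\nu$.*

*Proof.* By Lemmas 3 and 4, it suffices to find a random plan that covers each point with probability at most $1/\nu$. For $j=1,\dots,m$, the single window $(-j,1-j)$ is a plan. Call these the *unit plans*.

**(A)** Use each unit plan with probability $1/\nu$. With the remaining probability $(\lambda-1)/\nu$, proceed as follows.

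If $\lambda=2$, use the single window $(0,2)$. This finishes that case.

If $\lambda>2$, draw $t_0$ uniformly from $(1,\lambda]$ and put $t_{j+1}=w(t_j)$. Use the window $(t_0,t_0+1)$, together with $(t_j,2t_j)$ for every $j\ge1$ with $t_j>0$. There are boundedly many of these windows. They are disjoint because $2w(t)\le t$. From right to left their levels are $1,t_1,t_2,\dots$, so (2) holds.

We show that each $y>0$ is covered for a set of $t_0$ of measure at most 1. If $y\ge2$, only the window $(t_0,t_0+1)$ can cover it, and this is clear.

If $y<2$, let $I=[y,y+\lambda-2]$. Whenever some $t_j$ lies in $I$, we have $2t_{j+1}\le y\le t_j$, so $y$ is not covered. We use three facts.

- The iterated images $w^j((1,\lambda])$, $j\ge0$, cover $(0,\lambda]$, because $w(\lambda)=1$ and the fixed point of $w$ is negative.
- The map $w$ is a contraction.
- No sequence $(t_j)$ visits $I$ twice, because $w(y+\lambda-2)<y$.

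So the starting points whose sequence visits $I$ have measure at least $|I|=\lambda-2$. The others have measure at most 1.

**(B)** Put $f=(k+1)/(2k+1)$ and $h=2k-1$. Regard $[1,\lambda)$ as a circle. Starting at 1, lay $(m-1)h+k$ half-open arcs of length 1 end to end. Since
$$(m-1)h+k=h(\lambda-1)+\frac1{2k+1},$$
the arcs go around exactly $h$ times, and the last arc overshoots by $1/(2k+1)$. Discard the overshoot. The last arc starts at a point $t$ with $w(t)=f$.

Each arc gives one plan. If the arc starts at $t$, the plan has the window $(t,t+1)$, of level 1. If $t\le\lambda-2$, this window alone satisfies (2). Otherwise we add a window on its left with level at least $w(t)$.

- At most $h-1$ arcs other than the last have $t>\lambda-1$. For these add $(0,2w(t))$. The part of this window in $[1,\lambda)$ is exactly the wrapped part of the arc.
- At most $h$ arcs have $\lambda-2<t\le\lambda-1$, since each contains the point $\lambda-1$. They have $w(t)\le1/2$. For one of them add $(0,1)$. For the others add $(-\lambda,-m)$, which has level $f>1/2$.
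- For the last arc add $(-\lambda,-m)$.

Finally, take $h$ copies of each unit plan. There are now $(2m-1)h+k=\nu h$ plans, and each point of $[-\lambda,\lambda]$ is covered by at most $h$ of them. Choose one uniformly. ∎

### 5.4 Bounding the Welfare Lost by Any Mechanism

**Theorem 3.** *Let $m\ge2$ and $p,q\ge1$ be integers with $2p\le q+1$. Put $\lambda=m+p/q$ and $D=(2m-1)q+p$, and suppose $\eta=1-\theta D/q>0$. Then*
$$\max\{\mathrm{Reg}^*(\theta,T),\sqrt T\}=\Omega\big((\eta/D)^4\,T^{\rho(\lambda)}\big),$$
*with a constant that depends only on the slot qualities.*

We test the mechanism at $D$ values. If fewer than $q$ of them have a profitable lie, then one winner's payment reveals her rival's CTR more accurately than the data permit. The following lemma gives the limit on accuracy.

**Lemma 5.** *Let $x$ be uniform on $[3/8,1/2]$ and let $0<\Delta\le1/8$. Suppose $\hat x$ is computed from $\lfloor x/\Delta\rfloor$, from $N$ independent Bernoulli$(x)$ samples, and from independent randomness. Then*
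$$\Pr[|\hat x-x|\le\varepsilon]=O\big(\varepsilon(\sqrt N+1/\Delta)\big).$$

*Proof.* Fix the independent randomness. Let $p_x(\omega)$ be the probability of the sample $\omega$. Let $I$ range over the $O(1/\Delta)$ subintervals of $[3/8,1/2]$ on which $\lfloor x/\Delta\rfloor$ is constant. The probability in question is at most $16\varepsilon\sum_I\sum_\omega\sup_{x\in I}p_x(\omega)$.

For any fixed $x_I\in I$, the supremum is at most $p_{x_I}(\omega)+\int_I|\partial_xp_x(\omega)|\,dx$. By Cauchy–Schwarz, $\sum_\omega|\partial_xp_x(\omega)|\le\sqrt{N/(x(1-x))}$. Summing over $\omega$ and $I$ gives the bound. ∎

*Proof of Theorem 3.* Fix a θ-truthful mechanism. In this proof $R$ denotes the larger of its regret and $\sqrt T$. Write $\rho=\rho(\lambda)$. We may assume $R\le T^\rho$. Put
$$J=mq+p,\qquad \Lambda=(T/R)^{1/J},\qquad \Delta_j=\frac{\Lambda^{j-J}}8=\frac{R\Lambda^j}{8T}.$$

**The instances.** Advertiser 2 bids 1 and has CTR $x$, drawn uniformly from $[3/8,1/2]$. Every other CTR is 1. Advertiser 1 makes a variable bid $v\in[1/4,3/4]$. Of the remaining advertisers, $K-1$ make fixed distinct bids in $[7/8,1]$, and the rest bid $1/8$. Thus advertisers 1 and 2 compete for slot $K$.

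With $\beta_{K+1}=0$, the welfare of a round is the sum over $j$ of $\beta_j-\beta_{j+1}$ times the total score in the top $j$ slots. It follows that every suboptimal round loses $\Omega(|v-x|)$.

**The listed bids.** There are $D$ *test values* for advertiser 1, each with an index $j$.

- The losing values are $x-\Delta_j$, for $j=rq+p+s/2$ with integers $0\le r<m$ and $0\le s<q$.
- The winning values are $v_j^+=\Delta_j(\lfloor x/\Delta_j\rfloor+2)$, for integers $q<j\le J$.

For each winning index $j$ we also list the auxiliary bid $x+\Delta_{j/2}$, with index $j/2$. There are at most $2D$ listed bids. A listed bid of index $j$ is at distance between $\Delta_j$ and $2\Delta_j$ from $x$.

Run the mechanism on all listed bids with the same coins and the same $Z$. For bid $v$, let $X(v)$ be the clicks of advertiser 1, let $U(v)$ be her utility when her value is $v$, and let $N(v)$ be the number of suboptimal rounds. Put
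$$\bar X(v)=\beta_KT\,\mathbf 1[v>x],\qquad \delta(v)=U(v)-\beta_KT(v-x)^+ .$$

Given $x$, we have $\mathbb E\,N(v)=O(R/|v-x|)$ and $\mathbb E|X(v)-\bar X(v)|\le\mathbb E\,N(v)+\sqrt T$. By Markov's inequality there is an $L=O(D/\eta)$, with $L\ge1$, such that with probability at least $1-\eta/2$ every listed bid satisfies
$$N(v)+|X(v)-\bar X(v)|\le LR/|v-x|.\tag{4}$$

Call a test value *content* if no listed bid would give it a higher utility. The expected number of test values that are not content is at most $\theta D=(1-\eta)q$. So with probability at least $\eta$, fewer than $q$ are not content. Let $\mathcal E$ be the event that this happens and (4) holds. Then $\Pr[\mathcal E]\ge\eta/2$.

**Claim 4.** *On $\mathcal E$ there is an integer $0\le t<q$ with $|\delta(v^+_{J-t})|=O(DLR\Lambda^{q-t/2})$.*

*Proof.* Let $v$ be content with index $j$, and let $v'$ be a listed bid with index $j'$. Then $U(v)\ge U(v')+(v-v')X(v')$. Rearranging gives
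$$\delta(v')-\delta(v)\le|v-v'|\,|X(v')-\bar X(v')|+T|v-x|\cdot\mathbf 1[x\text{ lies between }v\text{ and }v'].$$
By (4),
$$\delta(v')-\delta(v)\le\begin{cases}5LR\,\Lambda^{(j-j')^+}&\text{if $v$ and $v'$ are on the same side of $x$,}\\ 5LR\,\Lambda^{j}&\text{otherwise.}\end{cases}\tag{5}$$

There are at least $q$ test values of each kind, so some value of each kind is content. Let $J-t$ be the largest content winning index, and write $v^*=v^+_{J-t}$. Then $t<q$. Apart from the $t$ winning values of larger index, at most $h=q-1-t$ test values are not content. Put
$$z=\frac{q+1+h}2=q-\frac t2 .$$

*Upper bound on $\delta(v^*)$.* List the losing indices in increasing order, with 0 added at the start and $J$ at the end. The steps within each group of $q$ indices (fixed $r$) have length $1/2$. The other steps have length at most $(q+1)/2$, because $2p\le q+1$. Any $q$ consecutive steps include at most one step of the second type. Since $h+1\le q$, any run of at most $h+1$ consecutive steps has total length at most $z$. So the content losing indices cut $[0,J]$ into pieces of length at most $z$.

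Let $v$ be the content losing value of largest index $j$. Payments are nonnegative, so (4) gives
$$\delta(v)\le X(v)\le8LR\Lambda^{J-j}\le8LR\Lambda^z.$$
Apply (5) from each content losing value to the next one of smaller index, and finally from the last of them to $v^*$. Each application adds at most $5LR\Lambda^z$. Hence $\delta(v^*)\le O(DLR\Lambda^z)$.

*Lower bound on $\delta(v^*)$.* The smallest content winning index $j$ is at most $q+1+h=2z$. The auxiliary bid $v'$ of index $j/2$ has $U(v')\ge0$, so
$$\delta(v')\ge-T\Delta_{j/2}\ge-R\Lambda^z.$$
By (5), $\delta(v_j^+)\ge-6LR\Lambda^z$. Consecutive content winning indices differ by at most $h+1\le z$. Applying (5) along them gives $\delta(v^*)\ge-O(DLR\Lambda^z)$. ∎

Now fix $t$, and consider the single run with bid $v=v^+_{J-t}$. Define
$$\hat x=v-\frac{U(v)}{\beta_KT},\qquad\text{so that}\qquad|\hat x-x|=\frac{|\delta(v)|}{\beta_KT}.$$
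The bid depends on $x$ only through $\lfloor x/\Delta_{J-t}\rfloor$. Every round that shows ad 2 is suboptimal, so under (4) ad 2 is shown at most $N=8LR\Lambda^t$ times. Its click in slot $j$ can be simulated from a Bernoulli$(x)$ sample and an independent coin of bias $\beta_j$. We can therefore simulate the run from the data allowed in Lemma 5, aborting if more than $N$ samples are needed.

Since $\Lambda^t\le T/R\le R$, we have $1/\Delta_{J-t}=8\Lambda^t=O(\sqrt N)$. By Lemma 5, the probability that (4) and the bound of Claim 4 both hold for this $t$ is
$$O\Big(\frac{DLR\Lambda^{q-t/2}}T\sqrt{LR\Lambda^t}\Big)=O\Big(DL^{3/2}\,(R/T^\rho)^{3/2-1/\lambda}\Big).$$
Here we used $\Lambda^q=(T/R)^{1/\lambda}$ and $\rho\,(3/2-1/\lambda)=1-1/\lambda$.

Sum over the $q\le D$ values of $t$. Since $R\le T^\rho$ and $3/2-1/\lambda\ge1$, we obtain
$$\eta/2\le O(D^{7/2}\eta^{-3/2})\,R/T^\rho .$$
The theorem follows. ∎

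**Corollary 1.** *If $\theta\le1/(8\ln T)$, then $\mathrm{Reg}^*(\theta,T)=\Omega(T^{2/3}/\log^4T)$.*

*Proof.* Take $p=q=1$ and $m=\lceil\ln T\rceil$. Then $D=2m$, $\eta\ge1/2$ and $\rho(\lambda)=2/3-O(1/\ln T)$. ∎

The proof of Theorem 3 compares each test value with at most $2D$ bids. So the corollary also holds under the weaker requirement that each *fixed* lie be profitable with probability $o(1/\log^2T)$.

### 5.5 Proof of Theorem 1

Every mechanism has regret $\Omega(\sqrt T)$, by the standard two-point argument. In the instances above, take $v=7/16$ and $x=v\pm c/\sqrt T$ for a small constant $c$. The two runs have total variation distance at most $1/2$ by Pinsker's inequality, and they have different optimal arms. So one of them has at least $T/4$ suboptimal rounds in expectation. Together with Theorem 2(A) at $\lambda=2$, this settles $\theta>1/3$.

Now let $1/\theta=2m-1+g$. Theorem 3 gives regret $\Omega(T^{\rho(m+p/q)})$ whenever $p/q<g$ and $2p\le q+1$. Every positive rational in $\mathcal F$ can be written as $p/q$ with $2p\le q+1$.

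- **$0\le g\le1/2$.** For the upper bound, use Theorem 2(A) with $\lambda$ decreasing to $m+g$. For the lower bound when $g>0$, let $p/q$ increase to $g$. When $g=0$ and $m\ge3$, use Theorem 3 with $m-1$ in place of $m$ and $p=q=1$. When $g=0$ and $m=2$, use the bound $\Omega(\sqrt T)$.
- **$\frac{k+1}{2k+1}<g<\frac k{2k-1}$.** Use Theorem 2(B), and Theorem 3 with $p=k+1$ and $q=2k+1$.
- **$1<g<2$.** Use Theorem 2(A) with $\lambda=m+1$, and Theorem 3 with $p=q=1$.

In each case both exponents equal $\rho(m+f)$. In the last two cases the bounds match up to a factor $O(\log^8T)$. ∎

## 6. CONCLUSIONS AND FUTURE WORK

The probability of a profitable lie determines the exponent of the welfare loss in a bandit auction. Square-root regret requires that, in some instance, an advertiser would have preferred another bid about one time in three. Making that probability vanish costs $T^{2/3-o(1)}$.

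At the jump points, such as $\theta=1/4$, our results only place the exponent between its two one-sided limits. SAW uses the lower bound $\mu$ on values and CTRs, and we have not optimized its dependence on $n$, $K$ or $\log T$. Finally, θ-truthfulness limits how often a lie pays but not how much, and SAW is not claimed to be truthful in expectation. The optimal regret when both the probability and the size of the gain are bounded remains open.
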